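\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\theoremstyle\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\El}{E_{\mathrm{lin}}}

\begin{document}

\title{Open-Loop Rejection of Time-Invariant Actuator Uncertainty
in Generic Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the worst-case deviation from a nominal
trajectory can be made by choosing the trajectory, without feedback.
The plant is smooth, control-affine and exactly known, apart from
multiplicative uncertainty on each input. Input amplitude and
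bandwidth are unrestricted. Three results are proved. First, fix a
smooth path and a generic system with two inputs and at least two
states. A single input follows the path, to any accuracy, for all
causal linear time-invariant (LTI) uncertainties with
$\|\Delta_i\|_\infty\le\beta_i$, provided $\beta_1^2+\beta_2^2<1$. If
both inputs see the same uncertainty then every level below one is
allowed, which is sharp. Second, suppose the input fields generate a
compact semisimple Lie algebra that supplies the required velocities.
Then the infimal deviation at LTI uncertainty level $\beta$ is
$O(\beta^r)$ for every $r$. Third, if the path requires forcing and
the input fields do not vanish on it, then time-varying gains cause a
deviation of order $\beta$ for every input that follows it closely.
Bounds based on static integral quadratic constraints therefore miss
the first two effects.
\end{abstract}

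\section{Introduction}

This paper studies how the choice of a nominal trajectory affects
robustness on a finite horizon. Seiler and Venkataraman \cite{sv23}
fix a trajectory, linearize along it, and bound the worst-case
deviation with integral quadratic constraints (IQCs). The trajectory
enters their model twice. It determines the linearization, and it
supplies the signal that drives the uncertainty. It is natural to ask
whether these two effects can be made to cancel. We take
multiplicative input uncertainty, as in the example of \cite{sv23},
and remove the feedback. Can an open-loop input follow a given path
while being insensitive to all unmodeled actuator dynamics of a given
size?

There are three contributions, all for smooth control-affine systems
with unrestricted inputs. The first is a positive answer at a fixed
uncertainty level (Section~\ref{sec:generic}). Under a rank condition
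along the path, the worst-case deviation over causal linear
time-invariant (LTI) uncertainties can be made arbitrarily small. This
holds for the nonlinear system and for its linearization. The levels
must satisfy $\beta_1^2+\beta_2^2<1$ for two independent actuators, or
$\beta<1$ for identical ones. The rank condition holds for an open and
dense set of systems with at least two states and two inputs.

The second contribution covers systems whose input fields generate a
compact semisimple Lie algebra, such as attitude kinematics and
quantum gates (Section~\ref{sec:compact}). These systems are not
generic. Along any path whose velocity, less the drift, is supplied by
the algebra, LTI uncertainty can still be cancelled to every order in
its size.

The third contribution shows that time invariance is essential
(Section~\ref{sec:tv}). If the path requires forcing and the input
fields do not vanish on it, then time-varying gains of size $\beta$
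cause a deviation of at least $c\beta$ for every sufficiently accurate
input. The bound of \cite{sv23} covers such gains. It therefore stays
above $c\beta$ on trajectories whose true LTI worst case tends to
zero.

Finite-horizon analysis of a given trajectory is also treated in
\cite{jonsson02,seiler19,biertumpfel23}, and \cite{brault21} optimizes
trajectories for low sensitivity to parameters. The closest existence
results concern unknown constant parameters. Composite pulses cancel a
constant gain error to any order \cite{brown04}, and ensemble control
compensates for a compact set of parameters in the vector fields
\cite{li06,abs16,chen19}. The universal pulses of \cite{genov14}
tolerate unknown pulse shapes in population inversion, assuming that
the constituent pulses remain identical. Kosut, Bhole and Rabitz
\cite{kosut22} include $H_\infty$ actuator uncertainty in a robustness
measure for numerical pulse design. To our knowledge, no earlier
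result shows that a whole $H_\infty$ ball can be rejected in open loop
along a prescribed path.

The methods for constant parameters cancel errors by adding further
oscillations. With an unknown transfer function, each new frequency
brings a new unknown complex gain. Our main technical step
(Section~\ref{sec:common}) removes this obstacle by generating many
different Lie brackets from one set of tones, with exactly related
gains. The other tools are classical: Lie bracket averaging
\cite{kj88,liu97}, stabilization by vibration \cite{meerkov80}, and a
genericity argument in the manner of \cite{lobry72}. The results are
existence theorems, and the inputs constructed are far too fast for
practical use.

\textbf{Notation:} The imaginary unit is $\ii$. The Jacobian of a
vector field is $DF$, and $[F,G]=\ad_FG=DG\,F-DF\,G$. A \emph{bracket
of length $p$} is a formal iterated bracket of $p$ input fields. The
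$k$-jet $j_x^kF$ is the list of derivatives of $F$ at $x$ of orders
$0,\dots,k$. A bar marks the nominal signals $\bar u,\bar x$ and
otherwise denotes complex conjugation. Constants $c,C>0$ may change
from line to line.

\section{Problem Formulation}

\subsection{Uncertain Nonlinear System}

Fix a smooth desired path $x_d:[0,T]\to\R^n$ and consider
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+\sum_{i=1}^m(\bar u_i+\Delta_i\bar u_i)\,f_i(x),
\qquad x(0)=x_d(0).
\end{equation}
The fields $f_i$ are smooth and bounded, with all derivatives bounded.
Other smooth fields can be cut off outside the region of interest. The
input $\bar u\in\mathcal L_2[0,T]$ is zero for $t<0$. The solution is
$x_\Delta$, and $\bar x$ is the solution for $\Delta=0$. An input is
\emph{$\epsilon$-accurate} if $|\bar x(t)-x_d(t)|\le\epsilon$ on
$[0,T]$.

Three uncertainty sets are used:
\begin{itemize}
\item $\bD_{TI}(\beta_1,\dots,\beta_m)$: each $\Delta_i$ is real,
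causal and LTI with $\|\Delta_i\|_\infty\le\beta_i$. The order is
unrestricted and delays are allowed. We write $\bD_{TI}(\beta)$ when
all levels are equal.
\item $\bD_{C}(\beta)$: the subset of $\bD_{TI}(\beta)$ with a common
uncertainty $\Delta_1=\dots=\Delta_m$.
\item $\bD_{TV}(\beta)$: each $\Delta_i$ is multiplication by a
measurable function of time with values in $[-\beta,\beta]$.
\end{itemize}

\subsection{Deviation From the Trajectory}

The linearized deviation is
$\delta_x:=\partial_\theta x_{\theta\Delta}|_{\theta=0}$. Define
\[
E(\bar u,\bD):=\sup_{\Delta\in\bD}\max_{t\in[0,T]}
|x_\Delta(t)-\bar x(t)|,\qquad
\El(\bar u,\bD):=\sup_{\Delta\in\bD}\|\delta_x\|_{2,[0,T]}.
\]
The second quantity is the one bounded in \cite{sv23}, with the state
as output and $\bar u$ as nominal forcing. Our problem is to make both
small over the $\epsilon$-accurate inputs.

\section{Input Construction}

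\subsection{Tones and Envelopes}

A \emph{carrier} is a function $z(t)=\kappa e^{\ii\nu t}$ with
$\kappa\in\mathbb C\setminus\{0\}$ and $\nu\in\R$. Carriers form a
multiplicative group in which every element has a cube root. A
\emph{window} is a real function $\chi\in C_c^\infty(\R)$ that
vanishes for $t\le0$. Our inputs are finite sums of \emph{tones}
$\re(z\chi)$. For LTI $\Delta_i$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:tone}
(1+\theta\Delta_i)\re(z\chi)=\re(zg),\qquad g:=\chi+\theta\,\Gamma\chi,
\end{equation}
where $\Gamma$ has transfer function $\Delta_i(s+\ii\nu)$. We call $g$
an \emph{envelope} on channel $i=i(g)$.

We now give every envelope its own filter $\Gamma$, ranging over all
complex causal LTI operators of norm at most $\beta_i$. This enlarged
set does not depend on the carriers, so the carriers can be chosen
last. Every time derivative of $g$ is bounded uniformly in $\Gamma$,
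because $|\widehat{\Gamma\chi}|\le\beta_i|\hat\chi|$.

A \emph{family} is a vector field $V(t,x,\theta)$ that depends on
finitely many such filters, with each derivative bounded uniformly in
them. The \emph{distance} between two real families is the supremum of
$|x-y|+|\partial_\theta x-\partial_\theta y|$ over $t\in[0,T]$,
$\theta\in[0,1]$ and the filters, where $x,y$ are their solutions from
$x_d(0)$. We say that $U$ \emph{can be replaced} by families of a
given form if, for every family $V$, there are $U'$ of that form with
$V+U'$ arbitrarily close to $V+U$. Replacements can be composed.

\begin{defin}
A family $U$ is \emph{realizable} if it can be replaced by sums
$\sum_g\re(z_gg)f_{i(g)}$ that have exactly one term for each envelope
$g$ of $U$. The carriers $z_g$ do not depend on $\theta$ or on the
filters.
\end{defin}

A sum of realizable families with disjoint sets of envelopes is
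realizable. If $U$ is realizable, then \eqref{eq:tone} gives an input
with the following property. For every admissible LTI $\Delta$, the
solution $x_{\theta\Delta}$ and its $\theta$-derivative are within any
prescribed tolerance of those of $f_0+U$ for some choice of filters.

\subsection{Splitting a Bracket}

Let $\Theta,\Xi$ be complex families and let $\sigma\ne0$. Apply
Lemma~\ref{lem:avg}(b) of the Appendix to
$F=\sqrt2(\sigma\Theta-\ii\bar\Xi)$. As $\Omega\to\infty$,
\begin{equation}\label{eq:split}
\sqrt{2\Omega}\,\re\!\big(\sigma e^{\ii\Omega\sigma t}\Theta
+\ii e^{-\ii\Omega\sigma t}\Xi\big)\;\longrightarrow\;
\re[\Theta,\Xi]+\frac{\sigma}{2\ii}[\Theta,\bar\Theta]
-\frac{1}{2\ii\sigma}[\Xi,\bar\Xi]
\end{equation}
in the sense of the distance above, after adding any family $V$.

In our applications $\Theta$ is a real field times a complex factor
independent of $x$, so $[\Theta,\bar\Theta]=0$. If $\Xi$ has the same
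form then the last term vanishes too. Otherwise we use
$(\Theta/\lambda,\lambda\Xi)$ with small $\lambda>0$, chosen before
$\Omega$. The last term is then $O(\lambda^2)$, and so is its effect on
the solutions. Thus $\re[\Theta,\Xi]$ can be replaced by
$\re(z\Theta)+\re(z'\Xi)$ with carriers $z,z'$. We call this
\emph{splitting}, and take $\sigma=1$ unless stated otherwise. Note
that
\begin{equation}\label{eq:prod}
zz'=2\ii\sigma\Omega\in\ii\R .
\end{equation}

\subsection{Brackets With a Common Gain}\label{sec:common}

The first lemma produces many copies of a long bracket from one pool
of tones. The copies have different gains, but the product of the
gains over each prescribed group is a power of one function.

\begin{lem}\label{lem:pool}
Let a finite set $S$ be partitioned into groups whose sizes are
multiples of three. Let $Z$ be a bracket of length $p\ge3^{|S|}$.
There are $3p$ envelopes, with any given window and with product $\Pi$,
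and products $g_s$ $(s\in S)$ of these envelopes, such that:
\begin{enumerate}
\item $\prod_{s\in G}g_s=\Pi^{|G|/3}$ for every group $G$.
\item $\sum_s\re(\tau z_sg_s)Z$ is realizable for all carriers
$\tau,z_s$ that satisfy $\prod_{s\in G}z_s=1$ for every group $G$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a subset of $S$ a \emph{third} if it contains one third of each
group. List all colorings of $S$ by $\{1,2,3\}$ whose classes are
thirds as $\gamma_1,\dots,\gamma_p$, with repetitions if needed. Take
three envelopes $g_{l1},g_{l2},g_{l3}$ on the channel of the $l$-th
factor of $Z$. Set $g_s:=\prod_lg_{l,\gamma_l(s)}$. Each envelope
occurs $|G|/3$ times in the product over $G$, which proves Statement~1.

Next, there are carriers $z_{lc}$ with
$\prod_lz_{l,\gamma_l(s)}=\tau z_s$ for all $s$. Indeed, the
$S$-tuples of the form on the left are a group under multiplication,
and this group contains the constant tuples. Let $s\ne s'$ lie in the
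same $G$. Choose $\gamma_l$ with $\gamma_l(s)=1\ne\gamma_l(s')$, and
let $\gamma_{l'}$ be obtained by exchanging the colors of $s$ and
$s'$. Take $z_{l1}=z$, $z_{l'1}=1/z$, and all other carriers equal to
one. The resulting tuple is $z$ at $s$, $1/z$ at $s'$, and one
elsewhere. These tuples and the constants generate $(\tau z_s)_s$.

For a word $w\in\{1,2,3\}^p$, let $\mathbf 1_w\in\R^{3p}$ be the
indicator of $\{(l,w_l):l\le p\}$. The words $w(s):=(\gamma_l(s))_l$
are distinct. We claim that no other word has its indicator in the
span of the $\mathbf 1_{w(s)}$. Suppose
$\mathbf 1_w=\sum_s\lambda_s\mathbf 1_{w(s)}$, and regard $\lambda$ as
a signed measure on $S$. In the coloring $\gamma_l$, the class of
color $w_l$ has measure one and the other two have measure zero. Any
two thirds are linked by exchanges within groups, so some exchange
alters the measure. Hence $\lambda_s-\lambda_{s'}=1$ for some $s,s'$
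in one group. It follows that every third containing $s$ but not $s'$
has measure one. A third that omits $s$ is disjoint from such a third.
The two are classes of one coloring, so the former has measure zero.
Therefore $w=w(s)$, as claimed.

By the claim, a generic $\mu\in\R^{3p}$ orthogonal to all
$\mathbf 1_{w(s)}$ is orthogonal to no other $\mathbf 1_w$. Put
\[
a_l:=\sum_{c=1}^3z_{lc}\,e^{\ii\Omega\mu_{lc}t}g_{lc}.
\]
The product $a_1\cdots a_p$ equals $\sum_s\tau z_sg_s$ plus terms with
factors $e^{\ii\Omega\sigma t}$, $\sigma\ne0$. By
Lemma~\ref{lem:avg}(a), the family in Statement~2 can be replaced by
$\re(a_1\cdots a_p)Z$. Splitting $p-1$ times gives
$\sum_l\re(z_l'a_l)f_{i_l}$, where $f_{i_l}$ is the $l$-th factor of
$Z$. Each envelope now occurs exactly once.
\end{proof}

Lemma~\ref{lem:pool} constrains the amplitudes of the carriers. The
next lemma removes this constraint by absorbing amplitudes into
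frequency ratios, which an LTI uncertainty cannot alter.

\begin{lem}\label{lem:share}
Let $q\ge2$. Let a finite set $S$ be partitioned into sets $S_{ka}$
$(k\le K,\ a\le q)$ of sizes $3\ell_{ka}>0$. Put
$S_k:=\bigcup_aS_{ka}$, and write $a(s)=a$ for $s\in S_{ka}$. Let
$Z_0,\dots,Z_q$ be brackets of length at least $3^{|S|}$, and put
$W_a:=[Z_0,Z_a]$. There are products of envelopes $b_1,\dots,b_q$ and
$g_s$ $(s\in S)$, with any given window, such that:
\begin{enumerate}
\item $\prod_{s\in S_k}g_s=\prod_ab_a^{\ell_{ka}}$ for every $k$.
\item $\sum_s\re(z_sg_s)W_{a(s)}$ is realizable whenever there are
carriers $\tau_1,\dots,\tau_q$ for which each
$\rho_k:=\prod_{s\in S_k}(z_s/\tau_{a(s)})$ is a real constant.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:pool} to $Z_0$ with the groups $S_k$, obtaining
$\Pi_0$ and $g_s'$. For each $a\ge1$, apply it with new envelopes to
$Z_a$ and the groups $S_{1a},\dots,S_{Ka}$, obtaining $\Pi_a$ and
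$g_s''$. Statement~1 holds with $g_s:=g_s'g_s''$ and
$b_a:=\Pi_0\Pi_a$.

Choose nonzero reals $\sigma_s$, with distinct absolute values, such
that
\begin{equation}\label{eq:sigma}
\sum_{s\in S_{ka}}\sigma_s=0,\qquad
\prod_{s\in S_k}\sigma_s=1/\rho_k .
\end{equation}
To do so, fill each $S_{ka}$ with triples $(\eta,2\eta,-3\eta)$, taking
one $k$ at a time. Each $S_k$ has at least two triples. Fix all but
two of them. Make one of the remaining two very small, and solve the
product condition for the other, which is then very large.

Now split all the terms at once, using Lemma~\ref{lem:avg}(b) and
\eqref{eq:split} with $\sigma=\sigma_s$,
$\Theta=(z_s/\tau_{a(s)})g_s'Z_0$ and $\Xi=\tau_{a(s)}g_s''Z_{a(s)}$.
The carriers multiplying $g_s'Z_0$ and $g_s''Z_{a(s)}$ become
\[
\sqrt{2\Omega}\,\big\{\sigma_se^{\ii\Omega\sigma_st}z_s/\tau_{a(s)}\big\}
\quad\text{and}\quad
\ii\sqrt{2\Omega}\,\tau_{a(s)}\big\{e^{-\ii\Omega\sigma_st}\big\}.
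\]
By \eqref{eq:sigma}, the factors in braces have product one over each
$S_k$ and each $S_{ka}$, respectively. Lemma~\ref{lem:pool} therefore
realizes each of the $q+1$ sums.
\end{proof}

\section{Worst-Case Deviation}

\subsection{Generic Systems}\label{sec:generic}

The plan is to synthesize a vector field with a stable equilibrium at
a chosen point. The uncertainty will multiply this field by a positive
scalar, and so will not move the equilibrium. Only $f_1$ and $f_2$ are
used.

Let $K:=n+n\binom{n+2}{2}$, $q:=K+1$ and $d:=3q$. A \emph{frame} is a
list $Z_0,\dots,Z_q$ of brackets of $f_1,f_2$, each of length at least
$3^{Kd}$. Put $W_a:=[Z_0,Z_a]$. For $k\le K$ define
\[
\A_k:=\ad_{Y_d}\cdots\ad_{Y_1},
\]
where the list $Y_1,\dots,Y_d$ contains each $W_a$ three times, begins
with $Y_1=W_q$ and $Y_2=W_k$, and continues in order of the indices.

\begin{defin}
A point $x$ is \emph{regular} if, for some frame, the $K$ vectors
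$\big(\A_kf_1(x),\,j^2_x\A_kf_2\big)\in\R^K$ are linearly independent.
\end{defin}

\begin{thm}\label{thm:main}
Assume $m\ge2$ and that every point of the path $x_d$ is regular. Let
$\bD$ be either $\bD_{TI}(\beta_1,\dots,\beta_m)$ with
$\beta_1^2+\beta_2^2<1$, or $\bD_C(\beta)$ with $\beta<1$. Then for
every $\epsilon>0$ there is a smooth $\epsilon$-accurate input with
\[
E(\bar u,\bD)\le\epsilon\quad\text{and}\quad\El(\bar u,\bD)\le\epsilon .
\]
\end{thm}

\begin{proof}
\emph{Step 1: Attracting fields.} Take a point $x$ of the path, and
translate it to the origin. By regularity there are reals $c_k$ such
that the fields $X_i:=\sum_kc_k\A_kf_i$ satisfy
\[
X_1(0)=(1,0,\dots,0),\qquad
X_2(y)=-(\tfrac12y_1^2,\,y_1y_2,\dots,y_1y_n)+O(|y|^3).
\]
Then $P_x:=[X_1,X_2]=-y+O(|y|^2)$. By compactness, finitely many frames
and bounded $c_k$ suffice for the whole path. Hence there is $R>0$,
independent of $x$, with
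\begin{equation}\label{eq:sink}
P_x(x)=0,\qquad\|DP_x(y)+I\|\le\tfrac12\quad\text{for }|y-x|\le R .
\end{equation}

\emph{Step 2: Realization.} Discard the indices with $c_k=0$. Apply
Lemma~\ref{lem:share}, where $S_{ka}$ is the set of three places
occupied by $W_a$ in $\A_k$. Then $\prod_{s\in S_k}g_s$ equals
$b:=b_1\cdots b_q$ for every $k$. Take two more envelopes
$g_{\rm I},g_{\rm II}$ on channels 1 and 2, with the same window, and
put
\[
\mu:=|b|^2\re(g_{\rm I}\,\bar g_{\rm II}),\qquad
\zeta:=g_{\rm I}f_1-\ii g_{\rm II}f_2 .
\]
We show that $N\mu P_x$ is realizable for every $N>0$.

Split with $\Theta=\sqrt N\,bg_{\rm I}X_1$ and
$\Xi=\sqrt N\,\overline{bg_{\rm II}}\,X_2$. The left side of
\eqref{eq:split} becomes
\[
\sum_k\re\big(c_k\,z\,b\,\A_k\zeta\big),\qquad
z=\sqrt{2\Omega N}\,e^{\ii\Omega t}.
\]
In term $k$, write $b=\prod_{s\in S_k}g_s$ and split off
$Y_d,\dots,Y_2$ in turn, each with its own factor $g_s$. The remaining
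terms have the form $\re(z_k'g_{s_k}[W_q,\zeta])$. Split their sum in
one step, with $\Theta=(\sum_kz_k'g_{s_k})W_q$ and $\Xi=\zeta$. The
result is
\[
\sum_s\re(z_sg_s)W_{a(s)}+\re(z_\zeta\,\zeta).
\]
The last term consists of two tones with the same frequency. By
\eqref{eq:prod}, $z_\zeta\prod_{s\in S_k}z_s$ is a real multiple of
$\ii^dz$ for every $k$. Lemma~\ref{lem:share} thus applies to the
first sum, with $\tau_1^3=\ii^dz/z_\zeta$ and all other $\tau_a=1$.

\emph{Step 3: Positivity of the gain.} Let $\chi$ be a window that is
positive and convex on $(0,T]$, and use its shift $\chi(t-t_*)$ in
Step~2, with $t_*\ge0$. By Lemma~\ref{lem:win}(a), each envelope on
channel $i$ equals $\chi(t-t_*)(1+\theta h(t))$ on $[0,T]$, where
$|h|\le\beta_i<1$. The argument of $1+\theta h$ is at most
$\arcsin\beta_i$ in absolute value. The condition
$\beta_1^2+\beta_2^2<1$ says that
$\arcsin\beta_1+\arcsin\beta_2<\pi/2$. Therefore
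\begin{equation}\label{eq:mu}
\mu=0\ \text{ for }t\le t_*,\qquad\mu\ge c\,\chi(t-t_*)^Q,\qquad
|\partial_\theta\mu|\le C\mu ,
\end{equation}
where $Q,c,C$ depend only on the frame and the levels. For
$\bD_C(\beta)$, the two tones with the same frequency have the same
filter. We then need only consider $g_{\rm I}=g_{\rm II}$, and
\eqref{eq:mu} holds for every $\beta<1$.

\emph{Step 4: Tracking.} Fix $0<\eta<R/3$. Choose a grid
$0=t_0<t_1<\cdots$ of $[0,T]$ such that $x_d$ stays within $\eta$ of
$x_\alpha:=x_d(t_\alpha)$ on $[t_\alpha,t_{\alpha+1}]$. Consider
\begin{equation}\label{eq:limit}
\dot y=f_0(y)+\sum_\alpha N_\alpha\mu_\alpha P_{x_\alpha}(y),
\end{equation}
where term $\alpha$ has its own envelopes and $t_*=t_\alpha$. Write
$\delta:=\partial_\theta y$. We choose the $N_\alpha$ in order so that
\begin{equation}\label{eq:ind}
|y(t_\alpha)-x_\alpha|\le2\eta,\qquad|\delta(t_\alpha)|\le\eta
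\end{equation}
for all $\theta$ and all filters under consideration. This holds for
$\alpha=0$.

On $[t_\alpha,t_{\alpha+1}]$ the later terms of \eqref{eq:limit}
vanish. The drift plus the earlier terms, and its first derivatives,
are bounded by some $M$ independent of $N:=N_\alpha$. While
$|y-x_\alpha|\le R$, \eqref{eq:sink} and \eqref{eq:mu} give
\begin{align*}
\tfrac{d}{dt}|y-x_\alpha|&\le M-\tfrac N2\mu_\alpha|y-x_\alpha|,\\
\tfrac{d}{dt}|\delta|&\le M+(M-\tfrac N2\mu_\alpha)|\delta|
+CN\mu_\alpha|y-x_\alpha| .
\end{align*}
For $t_\alpha\le t'\le t$ put
$H(t',t):=\exp(-\frac N4\int_{t'}^t\mu_\alpha)$. Since $\chi$ is
increasing on $[0,T]$, we have
$H(t',t)\le\exp(-\frac{cN}4\int_0^{t-t'}\chi^Q)$. As $N\to\infty$,
both $\int_{t_\alpha}^tH(t',t)\,dt'$ and $H(t_\alpha,t_{\alpha+1})$
therefore tend to zero uniformly, and eventually
$e^{M(t-t')}H(t',t)\le2$. The first inequality yields
\[
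|y(t)-x_\alpha|\le2\eta H(t_\alpha,t)^2+o(1).
\]
In particular $y$ stays in the ball of radius $R$. Insert this bound
in the second inequality. The integrals over $t'$ of
$N\mu_\alpha(t')H(t_\alpha,t')$ and $N\mu_\alpha(t')H(t',t)$ are at
most 4, so
\[
|\delta(t)|\le(2+16C)\,\eta\,H(t_\alpha,t)+o(1).
\]
For large $N$ this proves \eqref{eq:ind} at $t_{\alpha+1}$. It also
gives $|y-x_d|\le4\eta$ and $|\delta|\le C'\eta$ on the whole
interval, with $C'$ independent of $\eta$.

Finally, realize the sum in \eqref{eq:limit} with tolerance $\eta$.
The resulting input is $5\eta$-accurate, and
$|\partial_\theta x_{\theta\Delta}|\le(C'+1)\eta$ for all
$\theta\in[0,1]$ and $\Delta\in\bD$. Integration in $\theta$ bounds
$E$, and the case $\theta=0$ bounds $\El$.
\end{proof}

The range $\beta<1$ for $\bD_C$ is sharp. At $\beta=1$ the choice
$\Delta_i=-1$ removes the input, so the conclusion fails unless $x_d$
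is an unforced solution. The next theorem shows that the hypothesis of
Theorem~\ref{thm:main} is generic.

\begin{thm}\label{thm:generic}
Let $n\ge2$ and fix $x_d$. The pairs $(f_1,f_2)$ for which every point
of the path is regular form an open and dense set, in the topology of
uniform convergence of all derivatives.
\end{thm}

\begin{proof}
Openness follows from compactness of the path. For density, build two
frames from brackets $\ad_{f_1}^pf_2$, using $2(q+1)$ exponents
$p\ge3^{Kd}$ that are more than $d+3$ apart. Each frame gives a
$K\times K$ determinant, which is a polynomial in the jet of
$(f_1,f_2)$ at $x$ of some order $J$. Let $\Sigma$ be the set of
$J$-jets where both vanish. We show that $\Sigma$ has codimension at
least two.

The jets with $f_1(x)=0$, or with $j_x^1f_2$ a multiple of $j^1_xf_1$,
have codimension at least two. Exclude them, and fix $f_1$ and
$j_x^{d+3}f_2$. The vanishing of the determinants does not depend on
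the coordinates, so assume $f_1=\partial_1$ near $x$. Then
$\ad_{f_1}^pf_2=\partial_1^pf_2$. The $(d+3)$-jets of the frame
elements are thus disjoint sets of free Taylor coefficients of $f_2$.
The two determinants depend on disjoint sets of these variables. It
suffices to show that neither vanishes identically.

Take $Z_0=\partial_1$, so that the $(d+2)$-jets of $W_a=\partial_1Z_a$
are arbitrary. Choose all $W_a(x)\ne0$, and choose $j_x^1W_q$ so that
the vectors $v_i:=[W_q,f_i](x)$, $i=1,2$, are independent. If $f_1(x)$
and $f_2(x)$ are independent, then $DW_q(x)$ can be used to assign both
vectors. If $f_2(x)=\lambda f_1(x)$, then
$v_2-\lambda v_1=(Df_2-\lambda Df_1)(x)W_q(x)$ can be made nonzero,
and $DW_q(x)$ assigns $v_1$.

Let $k\le K$ and $j\in\{0,1,2\}$. Add to $W_k$ a polynomial field $U$
that is homogeneous of degree $d-1+j$ in $y-x$. Each bracket lowers
the order of vanishing at $x$ by at most one. An occurrence of $U$ in
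place $l\ge3$ of a list therefore contributes $O(|y-x|^{j+1})$. Up to
this error, $\A_{k'}f_i$ is unchanged for $k'\ne k$, while $\A_kf_i$
changes by
\[
-\partial_{v_i}\partial_{Y_3(x)}\cdots\partial_{Y_d(x)}U .
\]
A derivative in a nonzero direction maps the homogeneous polynomials
of each positive degree onto those of the next lower degree. For $j=0$
we can thus assign $\A_kf_1(x)$ and $\A_kf_2(x)$, because $v_1,v_2$
are independent. For $j=1$ and then $j=2$ we can assign the
derivatives of $\A_kf_2$ of order $j$. All $K$ vectors can therefore
be prescribed, and the determinant is not identically zero.

Now add to $(f_1,f_2)$ a pair of polynomial fields of degree at most
$J$, cut off away from the path. For each $t$, the $J$-jet of the sum
at $x_d(t)$ is an affine bijective function of the added pair. The
pairs for which some such jet lies in $\Sigma$ form a smooth image of
$[0,T]\times\Sigma$. This image has measure zero, which proves density.
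\end{proof}

\subsection{Compact Semisimple Systems}\label{sec:compact}

Invariant fields on a compact group preserve volume, so the attracting
fields used above do not exist there. Lemma~\ref{lem:share} still
allows errors to be cancelled by polynomial interpolation, as is done
for a constant gain in \cite{li06}.

\begin{thm}\label{thm:compact}
Assume that, near the path, $f_1,\dots,f_m$ generate a
finite-dimensional Lie algebra $\g$ with negative definite Killing
form. Assume also that $\dot x_d(t)=f_0(x_d(t))+\xi_t(x_d(t))$ for a
bounded map $t\mapsto\xi_t\in\g$. Then for every integer $r\ge2$ there
is a constant $C_r$ with the following property. For every
$\epsilon>0$ there is a smooth $\epsilon$-accurate input such that,
for all $\beta\in[0,1]$,
\[
E(\bar u,\bD_{TI}(\beta))\le\epsilon\beta+C_r\beta^r,\qquad
\El(\bar u,\bD_{TI}(\beta))\le\epsilon\beta .
\]
\end{thm}

\begin{proof}
Let the filters have norm at most one, so that $\theta$ plays the role
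of $\beta$. Put $L:=r\dim\g$, and call a bracket \emph{long} if its
length is at least $3^{6L^3}$.

\emph{Step 1: A basis.} Since $[\g,\g]=\g$, the long brackets span
$\g$. Use the negative of the Killing form as inner product, so that
every $\ad_W$ is skew-symmetric. For a long $Z_0$, the space
$\mathfrak m:=[Z_0,\g]$ is the orthogonal complement of
$\ker\ad_{Z_0}$. In an orthonormal basis $(v_l)$ adapted to this
splitting, the Casimir identity reads $Z_0=-\sum_l[v_l,[v_l,Z_0]]$.
Only the $v_l\in\mathfrak m$ contribute, so
$Z_0\in[\mathfrak m,\mathfrak m]$. Hence $\g$ has a basis of elements
$[W_1,W_2]$, where $W_a=[Z_0,Z_a]$ and $Z_0,Z_1,Z_2$ are long.

\emph{Step 2: A flat polynomial.} Fix such an element and put
$A_a:=\ad_{W_a}$. This operator is diagonalizable with imaginary
eigenvalues, so distinct eigenvalues have distinct cubes. Let
$\psi_a(z)=\sum_j\psi_{aj}z^j$ be the Hermite interpolant with
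$\psi_a(0)=0$ and $\psi_a(z)=\lambda+O((z-\lambda^3)^r)$ at each
nonzero eigenvalue $\lambda$. It has degree at most $L$, and by
uniqueness it is real and odd. Moreover
$\psi_a(bA_a^3)=A_a+O(|b-1|^r)$. Define
\[
\Psi(b_1,b_2):=\sum_{j,k\text{ odd}}\psi_{1j}\psi_{2k}\,b_1^jb_2^k\,
A_2^{3k-1}A_1^{3j}W_2
=A_2^+\psi_2(b_2A_2^3)\,\psi_1(b_1A_1^3)W_2 ,
\]
where $A_2^+$ is the pseudoinverse. Since $A_1W_2=-A_2W_1$ lies in the
range of $A_2$,
\begin{equation}\label{eq:flat}
\Psi(b_1,b_2)=[W_1,W_2]+O(|b_1-1|^r+|b_2-1|^r).
\end{equation}

The bracket in term $(j,k)$ has $3j$ factors $W_1$ and $3k$ factors
$W_2$. Apply Lemma~\ref{lem:share} to the set of all factors of all
nonzero terms, which has at most $6L^3$ elements. The product of the
$g_s$ in term $(j,k)$ is $b_1^jb_2^k$. Splitting this term completely
takes $3(j+k)-1$ steps, an odd number. By \eqref{eq:prod}, the product
of its carriers is an imaginary constant. Since $j$ is odd, the lemma
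applies with $\tau_1=\ii$ and $\tau_2=1$. Thus every real multiple of
$\re\Psi(b_1,b_2)$ is realizable. Each monomial in it is a product of
at least $r$ envelopes.

\emph{Step 3: Tracking.} Divide $[0,T]$ into cells of length $h<1$ with
left endpoints $t_\alpha$. Let $\chi_\alpha$ be a window supported in
cell $\alpha$ that rises monotonically to one and later falls
monotonically to zero. Let the two ramps have total length at most
$h^3$. Expand $\xi_{t_\alpha}$ in the basis of Step~1. Replace each
basis element by its $\re\Psi$, using new envelopes with window
$\chi_\alpha$, and call the result $V_\alpha$. Let $y(t,\theta)$ be
the solution for $V:=f_0+\sum_\alpha V_\alpha$. The constants below do
not depend on $h$.

Let $\varrho_\alpha$ be the sum of $|\Gamma\chi_\alpha|$ over the
envelopes of $V_\alpha$, and let $Q$ bound the degree of $V_\alpha$ in
the envelopes. By Lemma~\ref{lem:win}(b),
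$\int\varrho_\alpha^k\,dt\le C_kh$ for $k\ge2$. Since
$\|DV_\alpha\|\le C(\chi_\alpha+\varrho_\alpha^2+\varrho_\alpha^Q)$,
the Lipschitz constant of $V$ has time integral at most $C$. Also,
$V(t,x_d(t),0)-\dot x_d(t)$ is $O(h)$ off the ramps and bounded on
them. Gr\"onwall's inequality gives $|y(t,0)-x_d(t)|\le Ch$.

The difference $V_\alpha(t,x,\theta)-V_\alpha(t,x,0)$ is a polynomial
in the quantities $\theta\Gamma\chi_\alpha$ and their conjugates, with
bounded coefficients and no constant term. For $x$ near the path it
has no terms of degree below $r$, except on the ramps of
$\chi_\alpha$. Where $\chi_\alpha=1$ this is \eqref{eq:flat}, and
where $\chi_\alpha=0$ it is the last sentence of Step~2. Along
$y(t,0)$, the integral of the norm of this difference is therefore at
most $C\theta^rh+C\theta h^{3/2}h^{1/2}$. The second term is the
Cauchy--Schwarz bound on the ramps. Summing over the $T/h$ cells and
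applying Gr\"onwall's inequality gives
\[
|y(t,\theta)-y(t,0)|\le C(h\theta+\theta^r).
\]
Realize $\sum_\alpha V_\alpha$ with tolerance $h$. The distance
controls $\theta$-derivatives, so the same bound holds for
$|x_{\theta\Delta}-\bar x|$. Dividing by $\theta$ and letting
$\theta\to0$ gives $|\delta_x|\le Ch$. Both claims follow for small
$h$.
\end{proof}

\subsection{Time-Varying Uncertainty}\label{sec:tv}

A time-varying gain can follow the sign of the input and so rectify
any oscillation. This gives a lower bound that is uniform over inputs.

\begin{thm}\label{thm:tv}
Assume that none of $f_1,\dots,f_m$ vanishes on the path, and that
$x_d$ is not a solution of $\dot x=f_0(x)$. Then there are
$c,\epsilon_0>0$ such that every $\epsilon_0$-accurate input
satisfies, for all $\beta\in[0,1]$,
\[
E(\bar u,\bD_{TV}(\beta))\ge c\beta,\qquad
\El(\bar u,\bD_{TV}(\beta))\ge c\beta .
\]
\end{thm}

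\begin{proof}
All constants below are independent of the input. Put
$a(t):=\int_0^t\sum_i|\bar u_i|$. There is $t_0<T$ with
$x_d(t_0)\ne x_d(0)+\int_0^{t_0}f_0(x_d)$. For small $\epsilon_0$ this
forces $a(t_0)\ge a_0>0$, and also $|f_i(\bar x)|\ge\kappa>0$. With
respect to the clock $t+a(t)$, the velocity of $\bar x$ and the state
matrix of the linearization are bounded. Let $\Phi$ be the transition
matrix of the linearization.

Divide $[0,T]$ into intervals $I$ of clock length $\ell$, the last one
possibly shorter. Fix $t\ge t_0$, and go back from $t$ until $a$ has
decreased by $a_0$. This covers a clock length of at most $T+a_0$.
Hence some interval $I$ meeting this stretch, and some channel $i$,
satisfy
\[
a_I:=\int_{I\cap[0,t]}|\bar u_i|\ \ge\ \frac{a_0}{m\,(2+(T+a_0)/\ell)} .
\]
Let $t_I$ be the left endpoint of $I$. Apply the gain
$\beta\operatorname{sign}\bar u_i$ on $I$ and on channel $i$ only. On
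$I\cap[0,t]$, Gr\"onwall's inequality bounds the nonlinear and the
linearized deviation by $C\beta a_I$. Substituting this bound in their
differential equations shows that, at the end of $I\cap[0,t]$, each
equals
\[
\beta a_I\big(f_i(\bar x(t_I))+O(\ell)\big).
\]
Fix $\ell$ so small that this has norm at least $\beta a_I\kappa/2$.
This proves the bound on $E$.

For $\El$, apply the gains $\pm\beta\operatorname{sign}\bar u_i$ with
independent fair signs for all intervals and channels. The mean of
$|\delta_x(t)|^2$ is the sum of the squared contributions of the pairs
$(I,i)$. The contribution of the pair found above is propagated by
$\Phi$ over a clock length of at most $T+a_0$, so its norm remains at
least $c\beta$. Integrating over $t\in[t_0,T]$ shows that some choice
of signs gives $\|\delta_x\|_{2,[0,T]}\ge c\beta$.
\end{proof}

The gains in $\bD_{TV}(\beta)$ satisfy the static norm-bound IQCs used
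in \cite{sv23}. Under the assumptions of Theorem~\ref{thm:tv}, the
optimal bound $\sqrt{J^*}$ obtained there from these IQCs is thus at
least $c\beta$ for every $\epsilon_0$-accurate input. Minimizing that
bound over trajectories cannot reveal the robustness in
Theorems~\ref{thm:main} and~\ref{thm:compact}.

\section{Examples}

Consider attitude kinematics on $SO(3)$ with two commanded body rates.
The left-invariant fields satisfy $[f_1,f_2]=f_3$ and its cyclic
permutations, and every smooth path in $SO(3)$ meets the assumptions
of Theorem~\ref{thm:compact}. There are long brackets equal to
$Z_0=f_3$, $Z_1=-f_2$ and $Z_2=f_1$, which give $W_1=f_1$ and
$W_2=f_2$. For $r=2$ both interpolants equal $-(3z+z^3)/2$, and
\[
\Psi(b_1,b_2)=\frac{3b_1-b_1^3}{2}\cdot\frac{3b_2-b_2^3}{2}\,f_3 .
\]
Its four terms come from the same tones. An error in any one tone
enters only through $b_1$ and $b_2$, where $\Psi$ is stationary at
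$(1,1)$. For any nonconstant path, the linearized deviation under LTI
uncertainty can be made arbitrarily small. By Theorem~\ref{thm:tv}, it
remains at least $c\beta$ under time-varying gains.

Some hypothesis on the vector fields is needed, as the two-link arm of
\cite{sv23} shows. Its first joint angle is cyclic, so the conjugate
momentum $p_1$ is the integral of the first torque. In open loop, a
constant gain error $\beta$ on that torque shifts $p_1(t)$ by exactly
$\beta$ times its nominal change over $[0,t]$. Thus no choice of input
removes the deviation along a path on which $p_1$ varies.

\section{Conclusions}

For generic control-affine systems with at least two states and two
inputs, the choice of trajectory alone can reject all LTI actuator
uncertainty with $\beta_1^2+\beta_2^2<1$, or with $\beta<1$ if the
uncertainty is common to the inputs. For compact semisimple systems it
can do so to every order in the uncertainty level. Time-varying gains
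cannot be rejected along a forced path on which the input fields do
not vanish.

The constructions require exact input fields and an uncertainty bound
that holds at all frequencies, and they give no useful bound on input
size or bandwidth. Three cases remain open: independent actuators with
$\beta_1,\beta_2<1$ but $\beta_1^2+\beta_2^2\ge1$, uncertainty that
couples the channels, and arbitrarily small deviation at a fixed level
on compact groups.

\appendix[Lemmas on Averaging and Windows]

The first lemma is standard averaging \cite{kj88,liu97}. We include a
proof because we need uniformity in the filters and convergence of the
$\theta$-derivative.

\begin{lem}\label{lem:avg}
Let $V$ be a real family, let $F_l$ be finitely many complex families,
and let $\sigma_l$ be nonzero reals. The following limits hold in
distance as $\Omega\to\infty$.
\begin{enumerate}
\item[(a)] $V+\sum_l\re(e^{\ii\Omega\sigma_lt}F_l)\to V$.
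\item[(b)] If the $|\sigma_l|$ are distinct, then
\[
V+\sqrt\Omega\sum_l\re(e^{\ii\Omega\sigma_lt}F_l)\ \to\
V+\sum_l\frac{[F_l,\bar F_l]}{4\ii\sigma_l}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
In both cases the oscillatory solution has $\dot x=O(\sqrt\Omega)$.
For a family $F$ evaluated along $x$, and for fixed $\sigma\ne0$,
integration by parts gives
\begin{equation}\label{eq:ibp}
\int_0^te^{\ii\Omega\sigma s}F\,ds
=-\frac1{\ii\Omega\sigma}\int_0^te^{\ii\Omega\sigma s}DF\,\dot x\,ds
+O(\Omega^{-1})=O(\Omega^{-1/2}).
\end{equation}
This disposes of the oscillatory terms in (a). In (b), apply the first
equality to $\frac12\sqrt\Omega\,e^{\ii\Omega\sigma_ls}F_l$ and
substitute the equation for $\dot x$. The resonant part of the
integrand is $-DF_l\,\bar F_l/(4\ii\sigma_l)$. The other parts
contribute $O(\Omega^{-1/2})$, either directly or by \eqref{eq:ibp}.
Adding the conjugate gives the stated bracket. Thus $x$ solves the
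limiting integral equation with a uniform error $O(\Omega^{-1/2})$,
and Gr\"onwall's inequality gives convergence of $x$.

The pair $(x,\delta)=(x,\partial_\theta x)$ solves a system of the same
form, with each field $F$ replaced by its lift
$(F,\,DF\,\delta+\partial_\theta F)$. Lifting commutes with brackets.
The limiting solutions are uniformly bounded, so the lifts may be cut
off for large $|\delta|$. The argument above then applies to the pair.
\end{proof}

Part (a) of the second lemma combines causality with P\'olya's
classical criterion for a nonnegative Fourier transform.

\begin{lem}\label{lem:win}
Let $\chi$ be a window, and let $\Gamma$ be a complex causal LTI
operator of norm at most $\beta$.
\begin{enumerate}
\item[(a)] If $\chi$ is convex on $(-\infty,T]$, then
$|(\Gamma\chi)(t)|\le\beta\chi(t)$ for $t\le T$.
\item[(b)] If $\int|\chi|\le h$ and $\int|\chi'|\le2$, then
$\int|\Gamma\chi|^k\le C_k\beta^kh$ for $2\le k<\infty$.
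\end{enumerate}
\end{lem}

\begin{proof}
In (a), both sides vanish for $t\le0$. For $0<t\le T$ put
\[
\phi(s):=\chi(t-|s|)=\int_0^t\chi''(t-a)\,(a-|s|)_+\,da .
\]
This is a nonnegative mixture of triangles, so $\hat\phi\ge0$ and
$\frac1{2\pi}\int\hat\phi=\phi(0)$. Since $\phi(s)=\chi(t+s)$ for
$s\le0$, causality gives
$|(\Gamma\chi)(t)|=|(\Gamma\phi)(0)|\le\frac\beta{2\pi}\int\hat\phi
=\beta\chi(t)$.

In (b), $|\widehat{\Gamma\chi}(\omega)|\le\beta\min(h,2/|\omega|)$.
With $k'=k/(k-1)$, the right side has $\mathcal L_{k'}$ norm at most
$C\beta h^{1/k}$, where $C$ depends only on $k$. The Hausdorff--Young
inequality completes the proof.
\end{proof}

\end{document}
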